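# Optimal kernels for the tail index of a right-truncated Pareto-type distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchaira, Meraghni and Necir introduced a kernel estimator of a tail index $\gamma_1$ under random right-truncation by a variable with tail index $\gamma_2>\gamma_1$. We determine how much the choice of a non-negative kernel can achieve. Under a second-order condition with negative parameter, and with optimal deterministic sample fractions, we construct the non-increasing kernel and the non-negative kernel of least asymptotic mean squared error. With $\theta=\gamma_1/\gamma_2$, no non-increasing kernel reduces the error of the Hill-type estimator by a fraction larger than $(1-\theta)^6/8$, and the exponent 6 is exact. The best non-negative kernel vanishes near the origin and divides the error by a factor that tends to infinity as $\theta\uparrow1$. Locally at the Pareto law, and under a matching one-sided bound on the bias, each of the two kernels yields a lower confidence bound that is asymptotically best among all procedures.

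## 1. Introduction

Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables with continuous distribution functions (df's) $\mathbf F$ and $\mathbf G$. Out of $N$ independent copies of $(\mathbf X,\mathbf Y)$, only those with $\mathbf X\le\mathbf Y$ are recorded. Call them $(X_i,Y_i)$, $1\le i\le n$. Let $F$ be the df of $X_i$ and put $p:=\mathbf P(\mathbf X\le\mathbf Y)$. The tails $\overline{\mathbf F}=1-\mathbf F$ and $\overline{\mathbf G}=1-\mathbf G$ vary regularly with indices $-1/\gamma_1$ and $-1/\gamma_2$, and throughout
$$\theta:=\gamma_1/\gamma_2\in(0,1).$$

Gardes and Stupfler (2015) estimated $\gamma_1$ by combining two Hill estimators. Worms and Worms (2016) and Benchaira et al. (2016a) used product-limit integrals, with a deterministic and a random threshold respectively. Benchaira et al. (2016b) then inserted a kernel $\mathbb K$. Let
$$C_n(x):=\frac1n\sum_{i=1}^n\mathbf 1(X_i\le x\le Y_i),\qquad \mathbf F_n(x):=\prod_{i:X_i>x}\exp\Big\{-\frac1{nC_n(X_i)}\Big\},$$
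so that $\mathbf F_n$ is the estimator of Woodroofe (1985). Let $g_{\mathbb K}$ be the right derivative of $\Psi_{\mathbb K}(s):=s\mathbb K(s)$ and $a_n^{(i)}:=(\mathbf F_n/C_n)(X_{n-i+1:n})$. Their estimator is
$$\widehat\gamma_{1,\mathbb K}:=\Big(\sum_{i=1}^ka_n^{(i)}\Big)^{-1}\sum_{i=1}^ka_n^{(i)}\,g_{\mathbb K}\Big(\frac{\overline{\mathbf F}_n(X_{n-i+1:n})}{\overline{\mathbf F}_n(X_{n-k:n})}\Big)\log\frac{X_{n-i+1:n}}{X_{n-k:n}}.\tag{1.1}$$
The kernel $\mathbb K_1:=\mathbf 1_{[0,1)}$ gives the Hill-type estimator $\widehat\gamma_1$ of Benchaira et al. (2016a). We consider two classes.

- $\mathcal K^+$ consists of the probability densities on $[0,1)$ that are Lipschitz there, with a right derivative of bounded variation.
- $\mathcal K^\downarrow$ consists of the non-increasing members of $\mathcal K^+$.

The conditions $[\mathbb C1]$–$[\mathbb C4]$ of Benchaira et al. (2016b), read on $[0,1)$ as their examples require, describe a subclass of $\mathcal K^\downarrow$.

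The purpose of (1.1) was to improve on $\widehat\gamma_1$ in bias and mean squared error. We ask how large the improvement can be. For complete data, Csörgő, Deheuvels and Mason (1985) found that the best kernel is proportional to $1-s^\rho$, where $-\rho$ is the second-order parameter. That kernel is decreasing, so monotonicity costs nothing.

Under truncation the two classes behave very differently. We find the optimal kernel in each, and show that as $\theta\uparrow1$ the gain available in $\mathcal K^\downarrow$ vanishes to exactly sixth order, while the gain in $\mathcal K^+$ is unbounded. We also show that both optimal values are information bounds for one-sided confidence statements.

Later work under truncation has dealt with bias correction (Haouas et al., 2019; Mancer et al., 2023) and with parametric $\mathbf G$ (Mancer et al., 2021). For censored data, Necir and Soltane (2021) optimized $k$ for a given kernel. We know of no earlier solution of the optimal kernel problem under truncation. Lower bounds for arbitrary procedures with complete data are given by Drees (2001); see Zhou (2026) for recent work. We borrow the duality between optimal linear weights and least favourable alternatives from Sacks and Ylvisaker (1978) and Donoho (1994), and the criterion for one-sided bounds from Armstrong and Kolesár (2018).

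Section 2 states the results and Section 3 evaluates them numerically. The proofs are in Section 4, and two lemmas are in the Appendix.

## 2. Main results

Write $\mathbb U_{\mathbf F}(t):=\mathbf F^{\leftarrow}(1-1/t)$, and similarly for $F$. The second-order condition is
$$\lim_{t\to\infty}\frac{\mathbb U_{\mathbf F}(tx)/\mathbb U_{\mathbf F}(t)-x^{\gamma_1}}{\mathbf A(t)}=x^{\gamma_1}\frac{1-x^{-\rho}}{\rho},\qquad x>0,\tag{2.1}$$
where $\rho>0$ and $\mathbf A$ tends to zero and is eventually of constant sign. Put $\mathbf A^*(t):=\mathbf A(1/\overline{\mathbf F}(\mathbb U_F(t)))$ and
$$r:=\frac{\rho}{1+\theta},\qquad w:=\frac1{1+2r},\qquad m:=\frac\theta{1-\theta}.$$
For a function $f$ on $(0,\infty)$, let
$$H_f(t):=\int_t^\infty\frac{f(s)}s\,ds,\quad\phi_f:=H_f-f,\quad V(f):=\int_0^\infty\phi_f^2(t)\,t^{-\theta}dt,\quad B(f):=\int_0^\infty t^\rho f(t)\,dt.$$
A sequence $k=k_N$ is *intermediate* if it is deterministic, $k\to\infty$ and $k/N\to0$.

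**Proposition 2.1.** *Assume (2.1). For $\mathbb K\in\mathcal K^+$ and intermediate $k$,*
$$\widehat\gamma_{1,\mathbb K}-\gamma_1=\gamma_1\sqrt{\frac{V(\mathbb K)}{(1+\theta)k}}\;\mathcal N_N+B(\mathbb K)\,\mathbf A^*(pN/k)\,(1+o_{\mathbf P}(1)),$$
*where $\mathcal N_N$ is asymptotically standard normal.*

For the kernels and sequences they consider, this is essentially Theorem 2.1 of Benchaira et al. (2016b). We prove it because we need non-monotone kernels and all intermediate sequences. Moreover, the variance in the arXiv version of that theorem is misprinted: it contains the non-integrable factor $t^{-\gamma_2/\gamma_1}$. Our value $V(\mathbb K_1)=(1+\theta^2)/(1-\theta)^3$ agrees with Benchaira et al. (2016a).

Since $|\mathbf A^*|$ varies regularly with index $-r$, there is an intermediate $k^0$ with $k^0\mathbf A^*(pN/k^0)^2\to\gamma_1^2/(1+\theta)$. Consider $\sqrt{(1+\theta)k^0}\,(\widehat\gamma_{1,\mathbb K}/\gamma_1-1)$. If $k/k^0$ tends to $0$ or $\infty$, its absolute value diverges in probability. If $k/k^0\to x\in(0,\infty)$, it has a normal limit with second moment $V/x+B^2x^{2r}$, whose minimum over $x$ is $w^{-w}(1-w)^{w-1}V^{1-w}B^{2w}$. The ratio of the optimal asymptotic mean squared errors (AMSE) of $\widehat\gamma_{1,\mathbb K}$ and $\widehat\gamma_1$ is therefore
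$$\mathcal E(\mathbb K):=\Big(\frac{V(\mathbb K)}{V(\mathbb K_1)}\Big)^{1-w}\Big(\frac{B(\mathbb K)}{B(\mathbb K_1)}\Big)^{2w}.$$
By Fatou's lemma, for every intermediate $k$ the actual mean squared error of $\widehat\gamma_{1,\mathbb K}$ is at least $\mathcal E(\mathbb K)+o(1)$ times the optimal AMSE of $\widehat\gamma_1$. A dilation $\mathbb K\mapsto a^{-1}\mathbb K(\cdot/a)$ multiplies $V$ by $a^{-1-\theta}$ and $B$ by $a^\rho$, so it leaves $\mathcal E$ unchanged.

### 2.1. The two optimal kernels

For $t>0$ and real $c$, define
$$q(t):=\frac{(1+\rho)^2}{\rho^2}(t^\rho-1)-\frac{1+\rho}\rho\log t,$$
$$P_c^+(t):=1-m\log t+c\,q(t),\qquad P_c^\downarrow(t):=c\,P^+_{m^2}(t)+(1+m)^2\{2m\,q(t)-\log t\}.$$
Let $\bullet$ stand for $+$ or $\downarrow$. For $t\ge1$ put $\psi_c^\bullet(t):=t^\theta P_c^\bullet(t)$. For $0<t<1$ put $\psi_c^+(t):=1$ and $\psi_c^\downarrow(t):=c-\log t$. Finally, let $L_c^\bullet(t):=\int_0^t\psi_c^\bullet$.

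**Theorem 2.1.** *Let $0<\theta<1$ and $\rho>0$. There is a smallest $c$ such that $L_c^\bullet\ge0$ on $[1,\infty)$. For this $c$, the function $L_c^\bullet$ has exactly one zero $b$ in $[1,\infty)$, and $b>1$. The density*
$$\mathbb K^\bullet(s)\propto\frac{L_c^\bullet(bs)}{bs}-\psi_c^\bullet(bs),\qquad0<s<1,$$
*belongs to $\mathcal K^\bullet$ and is, up to dilation, the unique minimizer of $\mathcal E$ over $\mathcal K^\bullet$.*

*The kernel $\mathbb K^\downarrow$ is constant on $[0,1/b]$ and then decreases strictly to zero. The kernel $\mathbb K^+$ vanishes on $[0,1/b]$, is positive on $(1/b,1)$, and tends to zero at $1$.*

On $[1/b,1)$ both kernels are linear combinations of $s^{-1}$, $s^\theta$, $s^\theta\log s$ and $s^{\theta+\rho}$. Smoothing the corner of $\mathbb K^\downarrow$ shows that $\mathcal E(\mathbb K^\downarrow)$ is also the infimum under $[\mathbb C1]$–$[\mathbb C4]$.

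**Theorem 2.2.** *Let $\eta:=(1-\theta)^3/(1+\theta^2)^2$. For all $0<\theta<1$ and $\rho>0$,*
$$0<1-\mathcal E(\mathbb K^\downarrow)\le\frac{w(1-w)}3\eta^2+\frac w{18}\eta^4\le\frac{(1-\theta)^6}8.\tag{2.2}$$
*For fixed $\rho$, as $\theta\uparrow1$,*
$$1-\mathcal E(\mathbb K^\downarrow)\sim\frac{\rho\,(1-\theta)^6}{48(1+\rho)^2},\qquad\mathcal E(\mathbb K^+)\sim(1+\rho)^{2/(1+\rho)}\Big\{\frac{(1-\theta)^2}2\Big\}^{\rho/(1+\rho)}.\tag{2.3}$$

**Remark 2.1.** Every fixed $\mathbb K\in\mathcal K^\downarrow$ other than $\mathbb K_1$ is strictly worse than $\mathbb K_1$ when $\theta$ is close to 1. Indeed, $\phi_{\mathbb K}(t)=-\mathbb K(0)\log t+O(1)$ gives
$$\mathcal E(\mathbb K)\to\{\mathbb K(0)^\rho(1+\rho)B(\mathbb K)\}^{2/(1+\rho)}.$$
This limit exceeds 1 because, among densities bounded by $\mathbb K(0)$, only the uniform density on $[0,1/\mathbb K(0))$ minimizes $B$.

**Remark 2.2.** The optimal kernels depend on $\theta$ and $\rho$. We do not treat data-driven choices of $\mathbb K$ or $k$. Nor do the AMSE bounds apply to signed kernels or bias corrections, which can cancel the leading bias term. The next result covers every procedure, for a different criterion.

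### 2.2. A lower bound for all procedures

Fix $\mathbf G$, $\gamma_0\in(0,\gamma_2)$, $\rho>0$ and $M>0$, and now let $\theta=\gamma_0/\gamma_2$. Consider the df's given by
$$\log\mathbb U_{\mathbf F}(1/s)=\int_s^1\frac{\sigma(u)}u\,du,\qquad\sup|\sigma-\gamma_0|\le(\log N)^{-2},$$
for which $\gamma_1(\mathbf F)=\sigma(0+)$ exists. The function $\sigma$ is the slope of the Pareto quantile plot. We write $\mathbf P_0$ for the Pareto case $\sigma\equiv\gamma_0$. Define two families by requiring, for all $0<s\le1$,
$$\mathcal F_N^+:\ \ \sigma(s)-\gamma_1(\mathbf F)\le Ms^\rho,\qquad\qquad\mathcal F_N^\downarrow:\ \ \frac1s\int_0^s\sigma-\gamma_1(\mathbf F)\le\frac{Ms^\rho}{1+\rho}.$$
The average in the second condition is the mean log-excess over $\mathbb U_{\mathbf F}(1/s)$. That condition thus bounds the bias of Hill's functional from above.

Fix $\alpha,\beta\in(0,1/2)$, with upper standard normal quantiles $z_\alpha,z_\beta$. A statistic $T_N$ is an *honest* lower bound over $\mathcal F_N^\bullet$ if
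$$\liminf_{N\to\infty}\inf_{\mathbf F\in\mathcal F_N^\bullet}\mathbf P_{\mathbf F}\{T_N\le\gamma_1(\mathbf F)\}\ge1-\alpha.$$
Let $h_0$ solve $NM^2h_0^{1+2\rho}\,\overline{\mathbf G}(h_0^{-\gamma_0})=\gamma_0^2$, and put $\delta_N:=Mh_0^\rho$. Set
$$\mathcal L(\mathbb K):=\min_{x>0}\Big\{B(\mathbb K)x^\rho+(z_\alpha+z_\beta)\sqrt{V(\mathbb K)}\,x^{-(1+\theta)/2}\Big\}=\mathcal L(\mathbb K_1)\sqrt{\mathcal E(\mathbb K)}.\tag{2.4}$$

**Theorem 2.3.** *Let $\bullet$ be $+$ or $\downarrow$.*

*(i) For each $\mathbb K\in\mathcal K^\bullet$ and a suitable intermediate $k$, subtracting a deterministic margin from $\widehat\gamma_{1,\mathbb K}$ gives an honest bound $T_N$ over $\mathcal F_N^\bullet$ with*
$$\mathbf P_0\{T_N>\gamma_0-\mathcal L(\mathbb K)\delta_N\}\to1-\beta.$$

*(ii) Every honest bound over $\mathcal F_N^\bullet$, even one that uses $N$ and $\mathbf G$, satisfies*
$$\limsup_{N\to\infty}\mathbf P_0\{T_N>\gamma_0-\mathcal L(\mathbb K^\bullet)\delta_N\}\le1-\beta.$$

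Thus, over $\mathcal F_N^\downarrow$, the smallness of the gain in (2.2) is not a defect of the kernel method. No other method does better.

## 3. Numerical study

Benchaira et al. (2016b) simulated Burr samples with $p=1/(1+\theta)$ equal to $0.9$, $0.8$ and $0.7$. For these values, (2.2) shows that the gain in $\mathcal K^\downarrow$ is below $4.6\%$, $1.3\%$ and $0.15\%$ respectively, whatever $\rho$ is.

Their design with $\gamma_1=0.6$ has $\rho=2.4$. The table gives rounded values of $\mathcal E$ for that design. They are computed from the formulas above and play no part in the proofs.

| $p$ | $\theta$ | biweight | triweight | lower bound in $\mathcal K^\downarrow$ | $\mathbb K^+$ |
|---|---|---|---|---|---|
| 0.9 | 1/9 | 1.03 | 1.04 | 0.973 | 0.96 |
| 0.8 | 1/4 | 1.10 | 1.13 | 0.992 | 0.87 |
| 0.7 | 3/7 | 1.19 | 1.22 | 0.998 | 0.65 |

The biweight and triweight kernels lose to the Hill-type estimator. This agrees with the four tables of that paper, where $\widehat\gamma_{1,\mathbb K}$ has a larger root mean squared error than $\widehat\gamma_1$ in every row.

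## 4. Proofs

### 4.1. Proof of Proposition 2.1

We apply Lemma 5.1. The function $Q(s):=\mathbf P(\overline{\mathbf F}(\mathbf Y)<s)$ is the left-continuous version of $\overline{\mathbf G}(\mathbb U_{\mathbf F}(1/s))$, so it varies regularly at zero with index $\theta$. For $h:=\overline{\mathbf F}(\mathbb U_F(pN/k))$ we have $N\int_0^hQ=k$. Karamata's theorem and Potter's bounds give (5.1).

By (2.1) and the uniform inequalities in de Haan and Ferreira (2006, Theorem B.2.18), applied to $\log\mathbb U_{\mathbf F}(x)-\gamma_1\log x$,
$$\ell_N(t)=-\gamma_1\log t+\mathbf A(1/v)\{(1-t^\rho)/\rho+o_{\mathbf P}(1)\}$$
uniformly on $(0,1]$. This gives (5.2). Integration by parts yields $-\int_0^1g_{\mathbb K}\log t\,dt=1$ and $\int_0^1g_{\mathbb K}(1-t^\rho)\rho^{-1}dt=B(\mathbb K)$. Finally, $v/h\to1$ implies $\mathbf A(1/v)/\mathbf A^*(pN/k)\to1$ in probability. ∎

### 4.2. Proof of Theorem 2.1

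Let $f,\tilde f$ be bounded with bounded support, and let $V(\cdot,\cdot)$ be the bilinear form of $V$. Since $f=-tH_f'$, integration by parts gives
$$V(f)=\int_0^\infty(f^2+\theta H_f^2)\,t^{-\theta}dt.\tag{4.1}$$
Put $\mathcal Tu(t):=t^{-1}\int_0^tu-u(t)$ and $\zeta_f:=\mathcal T(t^{-\theta}\phi_f)$. Then
$$V(f,\tilde f)=\int_0^\infty\zeta_f\tilde f,\qquad\zeta_f(t)=t^{-\theta}f(t)+\frac\theta t\int_0^ts^{-\theta}H_f(s)\,ds,\qquad\phi_{\zeta_f}=t^{-\theta}\phi_f.\tag{4.2}$$
These follow respectively from Fubini's theorem, from $\phi_f=(tH_f)'$, and from $H_{\mathcal Tu}(t)=t^{-1}\int_0^tu$.

Below, $y=\log t$ and a dot denotes $d/dy$. At $y=0$ we have $q=0$, $\dot q=1+\rho$ and $\ddot q=(1+\rho)^2$. Also $q\ge y+y^2/2$ for $y\ge0$.

**Step 1: if $c\ge m\theta/(1+\rho)$, then $\psi_c^+$ increases on $[1,\infty)$.** The sign of $\dot\psi_c^+$ is that of $\chi:=\theta P_c^++\dot P_c^+$, which is convex in $y$ when $c>0$. At $y=0$,
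$$\chi=c(1+\rho)-m\theta\ge0,\qquad\dot\chi=\theta c(1+\rho)-m\theta+c(1+\rho)^2>0.$$
This proves the claim. In particular $P^+_{m^2}>0$ on $[1,\infty)$.

**Step 2: existence of $c$ and $b$.** Write $L_c^\bullet=L^{(0)}+cL^{(1)}$. In both cases $L^{(1)}>0$ on $(1,\infty)$, so the smallest admissible $c$ is the supremum of $-L^{(0)}/L^{(1)}$ there.

In case $+$, this ratio tends to $-\infty$ at 1, is eventually positive, and tends to 0 at infinity. In case $\downarrow$, it has value $-1$ and derivative 1 at $t=1$, and it tends to $-2(1+m)^2/m<-1$. Hence the supremum is attained at some $b>1$, with $c>0$ in case $+$ and $c>-1$ in case $\downarrow$.

Fix this $c$ and drop the indices. In both cases the coefficient of $q$ in $P$ is positive, so $P$ is strictly convex in $y$. Since $L$ has a minimum at $b$, we have $P(b)=0$. Since $L(1)>0=L(b)$, the function $P$ is negative somewhere in $(1,b)$. Thus $b$ is the largest zero of $P$, which proves its uniqueness, and $P$ is positive and increasing on $(b,\infty)$. In case $+$, Step 1 also forces
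$$c(1+\rho)<m\theta.\tag{4.3}$$

Let $f:=(L/t-\psi)\mathbf 1_{(0,b)}$. On $(0,b)$ we have $H_f=L/t$ and $\phi_f=\psi$. The function $f$ is continuous and piecewise smooth. On $(0,1]$ it equals 0 in case $+$ and 1 in case $\downarrow$.

**Step 3: a decomposition of $\zeta_f$.** We have
$$\mathcal T1=0,\qquad\mathcal T\log t=-1,\qquad\mathcal Tt^{-\theta}=mt^{-\theta},\qquad\mathcal Tq=(1+\rho)(1-t^\rho)/\rho.$$
Put $u:=t^{-\theta}\phi_f-P$ and $D:=\mathcal Tu$ on $(0,\infty)$. Then, for some $\lambda$ and some $\mu>0$,
$$\zeta_f(t)=\lambda-\mu t^\rho+D(t).\tag{4.4}$$
Define
$$D_a(t):=m(t^{-\theta}-1)-a(1+\rho)(1-t^\rho)/\rho.$$
In case $+$, $D=D_c$ on $(0,1]$. In case $\downarrow$, the identity $dm/d\theta=(1+m)^2$ shows that $u=(c+\partial_\theta)(t^{-\theta}-P^+_{m^2})$ on $(0,1]$. Hence $D=(c+\partial_\theta)D_{m^2}$ there.

For every $\theta$ we have $D_a(1)=0$ and $\int_0^1D_{m^2}=0$. So $D(1)=0$ in both cases, and $\int_0^1D=0$ in case $\downarrow$. As $u=0$ on $[1,b]$, it follows that $\int_0^1u=0$ and
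$$D=0\ \text{ on }[1,b],\qquad D(t)=P(t)-\frac1t\int_b^tP>0\ \text{ for }t>b.$$

**Step 4: signs in case $+$.** The function $D_c$ is convex in $y$ and vanishes at $y=0$, where its slope is negative by (4.3). Hence $D>0$ on $(0,1)$.

By (4.3), the convex function $\chi$ is negative at $y=0$, so it changes sign at most once on $y>0$. Since $(tf)'=-t\psi'$ and $f(1)=f(b)=0$, we get $f>0$ on $(1,b)$.

**Step 5: signs in case $\downarrow$.** For $t\le1$,
$$\frac1t\int_0^tD=(\alpha_1y+\alpha_2)e^{-\theta y}+\alpha_3+\alpha_4e^{\rho y},\qquad\alpha_1=-\frac m{1-\theta}<0,\quad\alpha_4=\frac\mu{1+\rho}>0.$$
By Rolle's theorem, the right side has at most three real zeros, counted with multiplicity. It is positive near $\pm\infty$, so their number is even. By Step 3, $y=0$ is a zero of order at least two. It is therefore the only zero, and its order is exactly two. Consequently
$$\int_0^tD>0\quad(0<t<1),\qquad u'(1-)=-D'(1-)<0.$$

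To see that $f$ decreases, let $\omega(y):=e^{\theta y}P(e^y)-(c-y)$ for real $y$. For $y\le0$ this equals $-t^\theta u(t)$, so $\omega(0)=0$ and $\dot\omega(0)>0$. Since $\int_0^1u=0$, there is $y_0<0$ with $\dot\omega(y_0)<0$. Also $\dot\omega(-\infty)=1$. Hence $\ddot\omega$ is negative somewhere before $y_0$ and positive somewhere in $(y_0,0)$.

The function $e^{-\theta y}\ddot\omega=(\theta+d/dy)^2P$ is convex, so $\ddot\omega>0$ on $[0,\infty)$. On $(1,b)$ we have $\dot f=-f-\dot\psi$. Therefore
$$\dot f|_{y=0+}=-\dot\omega(0)<0,\qquad\frac d{dy}(e^y\dot f)=-e^y\ddot\omega<0,$$
and $f$ decreases strictly on $[1,b]$.

**Step 6: optimality.** Dilating and normalizing $f$ gives $\mathbb K^\bullet\in\mathcal K^\bullet$ and preserves the form (4.4). From now on $\lambda,\mu,D$ refer to $\mathbb K^\bullet$. Steps 3–5 give
$$\int D\,\mathbb K^\bullet=0,\qquad D\ge0\ \text{ in case }+,\qquad\int_0^tD\ge0\ \text{ for all }t\text{ in case }\downarrow.\tag{4.5}$$
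Let $\mathbb K$ be any bounded density with bounded support, non-increasing in case $\downarrow$. In that case it is a mixture of the densities $I_a:=a^{-1}\mathbf 1_{[0,a)}$. So $\int D\,\mathbb K\ge0$ in both cases. By (4.2) and (4.4),
$$(V+2\mu B)(\mathbb K)-(V+2\mu B)(\mathbb K^\bullet)=V(\mathbb K-\mathbb K^\bullet)+2\int D\,\mathbb K\ge0.\tag{4.6}$$
After a dilation we may assume $B(\mathbb K)=B(\mathbb K^\bullet)$. Then (4.6) gives $\mathcal E(\mathbb K)\ge\mathcal E(\mathbb K^\bullet)$. By (4.1), equality forces $\mathbb K=\mathbb K^\bullet$ almost everywhere. ∎

We record two consequences for $V=V(\mathbb K^\bullet)$ and $B=B(\mathbb K^\bullet)$:
$$V=\lambda-\mu B,\qquad(1+\theta)V=2\rho\mu B.\tag{4.7}$$
The first follows by integrating (4.4) against $\mathbb K^\bullet$. The second holds because, by (4.6), $a^{-1-\theta}V+2\mu a^\rho B$ is minimal at $a=1$.

### 4.3. Proof of Theorem 2.2

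**A bound on $b$ in case $\downarrow$.** Put $\kappa:=m+m^2$. Since $c>-1$ and $P^+_{m^2}>0$, for $y\ge0$ we have
$$P>-1-(1+\kappa)y+m(2+3m+2m^2)q\ge-1-(1+\kappa)y+\kappa(2y+y^2)=(1+y)(\kappa y-1).$$
As $P(b)=0$, this gives
$$\log b<1/\kappa=(1-\theta)^2/\theta.\tag{4.8}$$

**Proof of (2.2).** Let $\beta_0:=\theta(1-\theta)/(1+\theta^2)$. For $a\le a'$, direct integration gives
$$V(I_a,I_{a'})=V(\mathbb K_1)\,\frac{1+\beta_0\log(a'/a)}{a^\theta a'}.$$
Write a non-increasing density as $\mathbb K=\mathbf EI_a$ with $a$ random. Let $Z:=(1+\theta)\log a$, and let $Z'$ be an independent copy. Put
$$x:=\frac{\beta_0|Z-Z'|}{1+\theta},\qquad\eta_0:=\frac{1-\theta-2\beta_0}{1+\theta}=\frac{(1-\theta)^3}{(1+\theta)(1+\theta^2)}.$$
Then
$$\frac{V(\mathbb K)}{V(\mathbb K_1)}=\mathbf E\Big[e^{-(Z+Z'+\eta_0|Z-Z'|)/2}(1+x)e^{-x}\Big],\qquad\frac{B(\mathbb K)}{B(\mathbb K_1)}=\mathbf Ee^{rZ}.\tag{4.9}$$
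For $\mathbb K^\downarrow$ we have $a\in[1/b,1]$, so (4.8) yields $x^2\le\beta_0\eta_0|Z-Z'|$. Moreover $(1+x)e^{-x}\ge e^{-x^2/2}$ and $(1+\beta_0)\eta_0=\eta$. The first ratio in (4.9) is thus at least $\mathbf Ee^{-(Z+Z'+\eta|Z-Z'|)/2}$.

Lemma 5.2 and the inequality $1-\mathcal E\le-\log\mathcal E$ give the upper bounds in (2.2). The strict lower bound follows from the uniqueness in Theorem 2.1.

**The first equivalence in (2.3).** Take $Z$ uniform on $[-2w\eta_0,2w\eta_0]$. Then $\mathbf EZ^2=4w^2\eta_0^2/3$ and $\mathbf E|Z-Z'|=4w\eta_0/3$. Using $(1+x)e^{-x}\le1$ in (4.9), we get
$$\begin{aligned}\log\mathcal E(\mathbb K^\downarrow)&\le(1-w)\Big\{\frac{\mathbf EZ^2}4-\frac{\eta_0\mathbf E|Z-Z'|}2\Big\}+wr^2\mathbf EZ^2+O(\eta_0^3)\\&=-\frac{w(1-w)}3\eta_0^2+O(\eta_0^3).\end{aligned}$$
This matches (2.2), because $\eta_0\sim\eta\sim(1-\theta)^3/4$ and $w\to1/(1+\rho)$.

**The second equivalence in (2.3).** Now let $a$ have density $\mathbb K^+$, keep $Z=(1+\theta)\log a$, and put $\eta_1:=(1-\theta)/(1+\theta)$. By (4.1),
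$$V(\mathbb K^+)\ge\theta\int_0^1H_{\mathbb K^+}^2t^{-\theta}dt=m\,\mathbf E\frac{\min(a,a')^{1-\theta}}{aa'}=m\,\mathbf Ee^{-(Z+Z'+\eta_1|Z-Z'|)/2}.$$
Since $B(\mathbb K^+)=\mathbf Ee^{rZ}$, Lemma 5.2 gives $V^{1-w}B^{2w}\ge m^{1-w}e^{-\eta_1^2/8}$ for $\mathbb K^+$.

Conversely, a fixed kernel supported in $[1-\delta,1]$ has $B\le1$ and, by (4.1), $V\le m(1-\delta)^{-2}+O(1)$. As $\delta$ is arbitrary and $m\to\infty$,
$$\mathcal E(\mathbb K^+)\sim\{m/V(\mathbb K_1)\}^{1-w}(1+\rho)^{2w}.$$
It remains to note that $m/V(\mathbb K_1)\sim(1-\theta)^2/2$ and $w=1/(1+\rho)+O(1-\theta)$. ∎

### 4.4. Proof of Theorem 2.3

**(i)** Let $x$ attain the minimum in (2.4). Put $h:=xh_0$ and $Q(s):=\overline{\mathbf G}(s^{-\gamma_0})$, and take $k\sim NhQ(h)/(1+\theta)$. Note that $\log(1/h)$ is of exact order $\log N$.

Along any sequence of df's in $\mathcal F_N^\bullet$,
$$|\log\mathbb U_{\mathbf F}(1/s)+\gamma_0\log s|\le(\log N)^{-2}|\log s|.$$
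Regular variation of $\overline{\mathbf G}$ and Potter's bounds then give (5.1), and (5.2) holds with $\gamma_*=\gamma_0$. The centring in Lemma 5.1 equals $\int_0^1\mathbb K(t)\sigma(vt)\,dt$. This is $\gamma_0$ under $\mathbf P_0$. In general it is at most $\gamma_1(\mathbf F)+MB(\mathbb K)v^\rho$; in case $\downarrow$, write $\mathbb K=\mathbf EI_a$ to see this.

The asymptotic standard deviation is $\delta_N\sqrt{V(\mathbb K)}\,x^{-(1+\theta)/2}$. Hence both claims hold for
$$T_N:=\widehat\gamma_{1,\mathbb K}-\delta_N\big\{B(\mathbb K)x^\rho+z_\alpha\sqrt{V(\mathbb K)}\,x^{-(1+\theta)/2}\big\}.$$

**(ii)** Take $x$ and $h$ as above for $\mathbb K^\bullet$, and put $z:=z_\alpha+z_\beta$. The first-order condition in (2.4), together with (4.7), gives
$$x^{\rho+(1+\theta)/2}=z\mu/\sqrt V,\qquad\mathcal L(\mathbb K^\bullet)=x^\rho\lambda/\mu.\tag{4.10}$$

*The alternative.* By (4.2), $\zeta_*:=\zeta_{\mathbb K^\bullet}$ tends to infinity at zero, is $O(t^{-\theta}|\log t|)$ there, and is $O(1/t)$ at infinity. For small $\delta>0$, define
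$$\zeta:=\lambda\mathbf 1_{(0,\delta/2)}+\Big(\frac2\delta\int_0^\delta\zeta_*-\lambda\Big)\mathbf 1_{[\delta/2,\delta)}+\zeta_*\mathbf 1_{[\delta,1/\delta)}.$$
The function $\widetilde D:=\zeta-\lambda+\mu t^\rho$ equals $D$ on $[\delta,1/\delta)$ and is non-negative elsewhere. Also $\int_0^\delta\widetilde D=\int_0^\delta D$. It therefore satisfies the same inequality as $D$ in (4.5).

As $\delta\downarrow0$, $\zeta\to\zeta_*$ in $L^2(t^\theta dt)$, because $\theta<1$. By Hardy's inequality, $f\mapsto\phi_f$ is bounded on this space. So (4.2) gives
$$\int_0^\infty\phi_\zeta^2\,t^\theta dt\to V\qquad(\delta\downarrow0).\tag{4.11}$$

Fix $\delta$ and put $\varepsilon_N:=Mh^\rho/(\mu\gamma_0)$. Let $\mathbf F^{(N)}$ have slope $\sigma(s)=\gamma_0\{1-\varepsilon_N\zeta(s/h)\}$. By (4.10), its tail index is $\gamma_1=\gamma_0-\mathcal L(\mathbb K^\bullet)\delta_N$. Since
$$\sigma(s)-\gamma_1-Ms^\rho=-\gamma_0\varepsilon_N\widetilde D(s/h),$$
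it belongs to $\mathcal F_N^\bullet$ for large $N$.

*The likelihood ratio.* Record each of the $N$ pairs if it is observed, and the symbol "lost" otherwise. Let $1+W$ be the likelihood ratio of one record, for the Pareto law against $\mathbf F^{(N)}$. We work under $\mathbf F^{(N)}$, so $\mathbf EW=0$.

With $S:=\overline{\mathbf F}^{(N)}(\mathbf X)$ and $t:=S/h$, we have $\mathbf X^{-1/\gamma_0}=Se^{\varepsilon_NH_\zeta(t)}$. Differentiating in $S$ shows that, for an observed pair,
$$W=e^{\varepsilon_NH_\zeta(t)}\{1-\varepsilon_N\zeta(t)\}-1=\varepsilon_N\phi_\zeta(t)+O(\varepsilon_N^2t^{-1/4})\mathbf 1(t<1/\delta).$$
On this event $t$ has sub-density $hQ_N(ht)$, in the notation of Lemma 5.1. As in (i), $Q_N(ht)/Q(h)\to t^\theta$, boundedly on $(0,1/\delta)$. By (4.10), $\varepsilon_N^2NhQ(h)\to z^2/V$.

The event "lost" has probability bounded away from zero, and $W$ is constant on it. Since $\mathbf EW=0$, that constant is $O(\varepsilon_NhQ(h))=o(N^{-1/2})$. Altogether,
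$$N\mathbf EW^2\to\tau^2:=\frac{z^2}V\int_0^\infty\phi_\zeta^2\,t^\theta dt,\qquad N\mathbf E|W|^3\to0.$$
By Lyapunov's theorem and a Taylor expansion, the log-likelihood ratio of the sample converges in law to $\mathcal N(-\tau^2/2,\tau^2)$.

If $T_N$ is honest, the event $\{T_N>\gamma_0-\mathcal L(\mathbb K^\bullet)\delta_N\}$ has probability at most $\alpha+o(1)$ under $\mathbf F^{(N)}$. By the Neyman–Pearson lemma, its $\mathbf P_0$-probability is at most $\Phi(\tau-z_\alpha)+o(1)$, where $\Phi$ is the standard normal df. As $\delta\downarrow0$, (4.11) gives $\tau\to z$, and the bound tends to $1-\beta$. ∎

## 5. Appendix

In the first lemma the continuous df $\mathbf F$ may depend on $N$. Put
$$Q_N(s):=\mathbf P(\overline{\mathbf F}(\mathbf Y)<s),\qquad v:=\overline{\mathbf F}(X_{n-k:n}),\qquad\ell_N(t):=\log\frac{\mathbb U_{\mathbf F}(1/(vt))}{\mathbb U_{\mathbf F}(1/v)}.$$

**Lemma 5.1.** *Let $k\to\infty$ and $h\to0$. Suppose that, for some $c_0>0$ and $\theta'\in(\theta,1)$, the function $\pi_N(t):=NhQ_N(ht)/k$ satisfies*
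$$\pi_N(t)\to(1+\theta)t^\theta\quad(t>0),\qquad\pi_N(t)\ge c_0t^{\theta'}\quad(0<t\le2,\ N\text{ large}).\tag{5.1}$$
*Then $v/h\to1$ in probability. If also, for some $\gamma_*>0$,*
$$\sup_{0<t\le1}\frac{|\ell_N(t)+\gamma_*\log t|}{1+|\log t|}\overset{\mathbf P}\to0,\tag{5.2}$$
*then, for $\mathbb K\in\mathcal K^+$,*
$$\sqrt k\Big(\widehat\gamma_{1,\mathbb K}-\int_0^1g_{\mathbb K}\,\ell_N\,dt\Big)\overset{\mathcal D}\to\mathcal N\Big(0,\frac{\gamma_*^2V(\mathbb K)}{1+\theta}\Big).$$

*Proof.* We use the counting process description of Keiding and Gill (1990). For $i\le N$, let $S_i:=\overline{\mathbf F}(\mathbf X_i)$ and $S_i':=\overline{\mathbf F}(\mathbf Y_i)$. Define
$$J(s):=\#\{i:S_i'<S_i\le s\},\qquad R(s):=\#\{i:S_i'<s\le S_i\},$$
$$\Lambda(s):=-\log(1-s),\qquad\Lambda_n(s):=\int_0^s\frac{dJ}R.$$
With all $S_i'$ revealed at time zero, $J-\int R\,d\Lambda$ is a martingale. Almost surely $\mathbf F_n(x)=\exp\{-\Lambda_n(\overline{\mathbf F}(x)-)\}$.

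The variable $J(ht)$ is binomial with mean $k\int_0^t\pi_N\sim kt^{1+\theta}$. Hence $v/h\to1$ in probability. Also $\mathbf EJ(h/k^2)\le\pi_N(1)/k\to0$, so (5.2) gives
$$\log(X_{n:n}/X_{n-k:n})=O_{\mathbf P}(\log k).\tag{5.3}$$

*The product-limit process.* Put $\bar R(t):=hR(ht)/k$, and read $1/0$ as $0$. The variable $R(ht)$ is binomial with mean $(k/h)\pi_N(t)(1-ht)$, so $\bar R(t)\to(1+\theta)t^\theta$ in probability. Any binomial $R$ satisfies $\mathbf ER^{-2}\le6/(\mathbf ER)^2$ and $\mathbf P(R=0)\le1/\mathbf ER$. Thus, with $C$ a generic constant,
$$\mathbf E\bar R(t)^{-a}\le Ct^{-a\theta'},\qquad0<a\le2,\quad0<t\le2.\tag{5.4}$$
On $[0,2]$ we may write
$$\frac{\sqrt k}h(\Lambda_n-\Lambda)(ht)=M_N(t)-\sqrt k\int_0^t\frac{\mathbf 1(R(hs)=0)}{1-hs}\,ds,\tag{5.5}$$
where $M_N$ is a martingale with jumps $k^{-1/2}/\bar R$. The last term has expectation at most $Chk^{-1/2}t^{1-\theta'}$. By (5.4), uniform integrability and dominated convergence,
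$$\langle M_N\rangle(t)=\int_0^t\frac{ds}{\bar R(s)(1-hs)}\to\frac{t^{1-\theta}}{1-\theta^2}\quad\text{in }L^1.$$
For $1<a<\min(2,1/\theta')$, (5.4) also gives
$$\mathbf E\sum_{t\le2}|\Delta M_N(t)|^{1+a}\le Ck^{(1-a)/2}.\tag{5.6}$$
Rebolledo's martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1) applies, with (5.6) supplying the Lindeberg condition. So (5.5) converges weakly to a continuous Gaussian martingale $\mathbf W$ with variance $t^{1-\theta}/(1-\theta^2)$.

Doob's inequality gives $\mathbf E\sup_{s\le t}|M_N(s)|\le Ct^{(1-\theta')/2}$. Summing over dyadic $t$ shows that (5.5) is $O_{\mathbf P}(1)t^\nu$ uniformly, for small $\nu>0$. By (5.6), its largest jump is $O_{\mathbf P}(k^{-\nu})$ if $\nu$ is small enough.

Define
$$\xi_N(t):=\frac{1-e^{-\Lambda_n(vt-)}}{1-e^{-\Lambda_n(v-)}},\qquad0\le t\le1.$$
Uniformly on $[0,2h]$ we have $1-e^{-\Lambda_n(s)}-s=(1+o_{\mathbf P}(1))(\Lambda_n-\Lambda)(s)$. It follows that
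$$\sqrt k\{\xi_N(t)-t\}\Rightarrow\mathbf W(t)-t\mathbf W(1),\qquad\sup_{0<t\le1}t^{-\nu}\sqrt k\,|\xi_N(t)-t|=O_{\mathbf P}(1).\tag{5.7}$$

*Discretization.* Let $s_i:=\overline{\mathbf F}_n(X_{n-i:n})/\overline{\mathbf F}_n(X_{n-k:n})$ and $R_i:=nC_n(X_{n-i+1:n})$. By the bound on the jumps, both $\max_{i\le k}(s_i-s_{i-1})$ and $\max_{i\le k}R_i^{-1}$ are $O_{\mathbf P}(k^{-1/2-\nu})$.

The jump of $\mathbf F_n$ at $X_{n-i+1:n}$ is $\mathbf F_n(X_{n-i+1:n})(1-e^{-1/R_i})$. Hence the normalized weights in (1.1) equal $(s_i-s_{i-1})\{1+O(\max_jR_j^{-1})\}$. Extend $\Psi_{\mathbb K}$ continuously to 1. Using (5.3) and the bounded variation of $g_{\mathbb K}$, we get, up to $O_{\mathbf P}(k^{-1/2-\nu}\log k)$,
$$\widehat\gamma_{1,\mathbb K}=\sum_{i=1}^k\{\Psi_{\mathbb K}(s_i)-\Psi_{\mathbb K}(s_{i-1})\}\log\frac{X_{n-i+1:n}}{X_{n-k:n}}=\int_0^1\Psi_{\mathbb K}(\xi_N)\,(-d\ell_N).$$

*The limit.* The centring equals $\int_0^1\Psi_{\mathbb K}(t)(-d\ell_N)$. By (5.2), the finite measure $t^\nu(-d\ell_N)$ converges weakly, in probability, to $\gamma_*t^{\nu-1}dt$.

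Since $\Psi_{\mathbb K}$ is Lipschitz, (5.7) bounds $\sqrt k\{\Psi_{\mathbb K}(\xi_N(t))-\Psi_{\mathbb K}(t)\}$ by $O_{\mathbf P}(1)t^\nu$. The contribution of $(0,\epsilon)$ is therefore negligible as $\epsilon\downarrow0$. On $[\epsilon,1]$, the extended continuous mapping theorem applies, because $g_{\mathbb K}$ has only countably many discontinuities. The limit is
$$\gamma_*\int_0^1g_{\mathbb K}(t)\{\mathbf W(t)-t\mathbf W(1)\}\frac{dt}t=\gamma_*\int_0^1\phi_{\mathbb K}\,d\mathbf W,$$
which has the stated variance. ∎

**Lemma 5.2.** *Let $Z,Z'$ be independent copies of a bounded random variable. Let $0\le\eta\le1$, $r>0$ and $w=1/(1+2r)$. Then*
$$(1-w)\log\mathbf Ee^{-(Z+Z'+\eta|Z-Z'|)/2}+2w\log\mathbf Ee^{rZ}\ge-\frac{w(1-w)}3\eta^2-\frac w{18}\eta^4\ge-\frac{\eta^2}8.$$

*Proof.* Let $p_\eta(s):=1+\eta(2s-1)$ on $(0,1)$. Represent $Z$ as $\varphi(U)$, with $\varphi$ non-decreasing and $U$ of density $p_{w\eta}$. Monotonicity gives
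$$\iint|\varphi(s)-\varphi(s')|\,ds\,ds'=2\int(2s-1)\varphi(s)\,ds.$$
Apply Jensen's inequality after a change of measure, first to the uniform law on the square and then to $p_\eta$. This gives
$$\log\mathbf Ee^{-(Z+Z'+\eta|Z-Z'|)/2}\ge-\int\varphi\,p_\eta+2\int\log p_{w\eta},$$
$$\log\mathbf Ee^{rZ}\ge r\int\varphi\,p_\eta-\int p_\eta\log\frac{p_\eta}{p_{w\eta}}.$$
In the weighted sum the terms containing $\varphi$ cancel, because $2wr=1-w$. Since $1-w+wp_\eta=p_{w\eta}$, what remains is $2\mathcal I(w\eta)-2w\,\mathcal I(\eta)$, where
$$\mathcal I(\eta):=\int_0^1p_\eta\log p_\eta=\sum_{j\ge1}\frac{\eta^{2j}}{(2j-1)2j(2j+1)}.$$
As $\mathcal I(1)=\log2-1/2<1/6+1/36$, we have $\eta^2/6\le\mathcal I(\eta)\le\eta^2/6+\eta^4/36$. This proves the first inequality. The second follows from $w(7/6-w)/3\le49/432<1/8$. ∎
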